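# Conditioning and the Modified Newton Method in the Solution of Stiff Kinetic Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study positive solutions of stiff systems $y'=Sr(y)$ whose rates $r_j$ are positive and analytic in a fixed relative neighborhood of the solution, as in mass-action kinetics. Let $\kappa$ be the relative condition number of the solution under time-dependent relative perturbations of the rates. We prove that a bound on $\kappa$ implies the properties that convergence theories for stiff problems ordinarily assume: the solution is smooth in logarithmic time, and the Jacobian is sectorial and relatively Lipschitz.

We then analyze a complete algorithm: a formula such as Radau IIA on a geometric grid, with a modified Newton iteration whose matrix is kept until it fails. When the relative step size is below a constant times $\kappa^{-10}$, the $q$-stage Radau formula, $q\ge2$, converges with order $q+1$. The number of Jacobians is $O(\kappa^2)$ times the logarithm of the initial stiffness. The constants do not depend on the dimension or the rate constants. Finally, for a fixed network that is complex balanced or has deficiency zero, we bound $\kappa$ independently of all rate constants while the concentrations stay in a fixed positive range.

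## 1. Setting, results, significance

### 1.1. A prototype problem

Consider the enzyme mechanism

$$X_1+X_2\rightleftharpoons X_3\to X_1+X_4$$

with rates $k_1y_1y_2$, $k_2y_3$, $k_3y_3$. For $k_1=k_2=\varepsilon^{-1}$ and $k_3=1$, the Jacobian is

$$J=\varepsilon^{-1}(-1,-1,1,0)^T(y_2,\,y_1,\,-1,\,0)+O(1).$$

Diagonal dominance of the leading term would require both $y_2\ge y_1+1$ and $y_1\ge y_2+1$. A one-sided Lipschitz condition uniform in $\varepsilon$, in any fixed inner product, would require the direction of $(y_2,y_1,-1,0)$ to be constant. Both conditions fail.

A change of variables brings this particular limit into singular perturbation form. Other orderings of the rate constants call for other changes of variables, however, and a mechanism with many reactions has many independent time scales. A stiff code is told nothing about these scales.

We show that its success can be explained without them. It is enough that small relative errors in the rates cause small relative errors in the solution.

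### 1.2. The condition number

We write $|\cdot|$ for the maximum norm. Products, quotients, logarithms and inequalities of vectors are taken componentwise. Let

$$y'=f(y)=Sr(y),\qquad y(0)=y_0, \tag{1.1}$$

where $S$ is a real $N\times m$ matrix. Suppose that the solution exists and is positive on $[0,T]$. Put $\bar r(t)=r(y(t))$ and $\|z\|_t=|z/y(t)|$.

**Assumption 1.1.** *There is $\rho\in(0,\frac12]$ such that $r$ is holomorphic on an open set containing the polydiscs $\|x-y(t)\|_t\le\rho$, $0\le t\le T$. It is real for real $x$, $\bar r(t)>0$, and $|r(x)/\bar r(t)-1|\le\frac12$ on the polydisc about $y(t)$.*

Every mass-action system whose rates have degree at most $d\ge 1$ satisfies this with $\rho=1/(3d)$, whatever its rate constants. General analytic systems are put in this form in §4.1.

The Jacobian along the solution factors as

$$J(t)=B(t)E(t),\qquad B(t)=S\operatorname{diag}\bar r(t),\qquad E(t)=(\operatorname{diag}\bar r(t))^{-1}r'(y(t)).$$

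If $r_j$ is multiplied by $1+\xi_j(t)$, the first-order change $z$ in the solution satisfies

$$z'=J(t)z+B(t)\xi(t),\qquad z(0)=0. \tag{1.2}$$

**Definition 1.1.** The *condition number* $\kappa$ is the least number $\ge1$ such that $\|z(t)\|_t\le\kappa\sup_{s\le t}|\xi(s)|$ for all $t\le T$ and all bounded measurable $\xi$.

If $\Phi$ is the propagator of $z'=Jz$, then

$$\kappa=\max\Big\{1,\ \sup_{t,i}\frac1{y_i(t)}\int_0^t\sum_j\big|(\Phi(t,s)B(s))_{ij}\big|\,ds\Big\}. \tag{1.3}$$

In particular, real and complex $\xi$ give the same value.

Stiffness will enter only through the initial turnover rate $\Lambda$ and the time scale $\ell$:

$$\Lambda=\max\Big\{\frac1T,\ \max_i\frac1{y_{0,i}}\sum_j|S_{ij}|\,r_j(y_0)\Big\},\qquad \ell(t)=t+\Lambda^{-1}.$$

### 1.3. The modified Newton method

Let $(c,A,b)$ be a $q$-stage Runge–Kutta formula. Write $\mathbf 1=(1,\dots,1)^T$, and $e_i$ for the unit vectors.

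**Assumption 1.2.** *The eigenvalues of $A$ have positive real part. The formula is A-stable, $b^T=e_q^TA$, $c=A\mathbf 1\in[0,1]^q$, and $c_q=1$.*

Let $p\ge1$ be an integer such that

$$\sum_jb_jc_j^{\nu-1}=\frac1\nu\quad(1\le\nu\le p),\qquad \sum_ja_{ij}c_j^{\nu-1}=\frac{c_i^\nu}\nu\quad(1\le\nu\le p-1,\ 1\le i\le q). \tag{1.4}$$

One may take $p=1$ for backward Euler. For $q\ge2$, one may take $p=q+1$ for Radau IIA and $p=q$ for Lobatto IIIC.

Choose the number of steps $\bar n$, define $\theta$ by $(1+\theta)^{\bar n}=1+\Lambda T$, and use the grid

$$t_0=0,\qquad h_n=t_{n+1}-t_n=\theta\,\ell(t_n),\qquad t_{\bar n}=T.$$

For $Y=(Y_1,\dots,Y_q)$ put $F(Y)=(f(Y_1),\dots,f(Y_q))$. The stage equations of step $n$ are

$$G(Y):=\mathbf 1\otimes y_n+h_n(A\otimes I)F(Y)-Y=0.$$

The code stores a factored matrix $\tilde M=I-\tilde hA\otimes f'(\tilde y)$, where $\tilde h$ and $\tilde y$ come from the current or an earlier step. One iteration is

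$$Y^+=Y+\tilde M^{-1}G(Y). \tag{1.5}$$

Multiplication by $\tilde M$ shows that

$$Y_i^+=y_n+h_n\sum_ja_{ij}Sv_j,\qquad v_j:=r(Y_j)+\frac{\tilde h}{h_n}r'(\tilde y)(Y_j^+-Y_j). \tag{1.6}$$

We stop when the rates $v_j$ that were used agree with the rates at the new point:

$$|v_j/r(Y_j^+)-1|\le\theta^p,\qquad j=1,\dots,q. \tag{1.7}$$

**Algorithm.** Initially $\tilde y=y_0$ and $\tilde h=h_0$. Step $n$ is as follows.

1. Iterate (1.5) from $\mathbf 1\otimes y_n$. The attempt fails if an iterate leaves the box $\max_i|Y_i/y_n-1|\le\sqrt\theta$, or if (1.7) is not met within $\lceil p\log_2(1/\theta)\rceil$ iterations.
2. On failure, set $\tilde y=y_n$ and $\tilde h=h_n$, form and factor $\tilde M$, and make a second attempt.
3. On success, set $y_{n+1}=Y_q^+$.

The algorithm does not use $\kappa$.

### 1.4. The main theorems

**Theorem 1.** *Under Assumption 1.1 there is a constant $C_*\ge 1$, depending only on $\rho$, such that the following hold for every $t\in[0,T]$. Write $\omega=C_*\kappa^2/\ell(t)$ and $J=J(t)$.*

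(i) *For every $\nu\ge1$,*
$$\|y^{(\nu)}(t)\|_t+|\bar r^{(\nu)}(t)/\bar r(t)|\le\nu!\,\kappa^{-1}\omega^\nu .$$

(ii) *In the closed sector $|\arg(\lambda-\omega)|\le\frac\pi2+\frac1{C_*\kappa}$ the matrix $\lambda-J$ is invertible, and*
$$\|(\lambda-J)^{-1}B(t)\xi\|_t\le C_*\kappa|\xi|,\qquad \|(\lambda-J)^{-1}\|_t\le C_*\kappa/|\lambda| .$$

(iii) *If $0<h\le1/\omega$ and $\|x-y(t)\|_t\le\rho/2$, then*
$$\|(I-hJ)^{-1}h(f'(x)-J)\|_t\le C_*\kappa\,\|x-y(t)\|_t .$$

**Theorem 2.** *Under Assumptions 1.1 and 1.2 there is a constant $C_0$, depending only on $\rho$ and the formula, with the following property. If $\theta\le1/(C_0\kappa^{10})$, the algorithm completes every step, and*

$$\max_{n\le\bar n}\,|y_n/y(t_n)-1|\le C_0\,\kappa^{2p+2}\theta^p. \tag{1.8}$$

*It forms and factors at most $C_0\kappa^2\log(1+\Lambda T)$ iteration matrices.*

Relative accuracy $\mathrm{tol}$ in every component therefore takes

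$$O\big((\kappa^{10}+\kappa^{2+2/p}\,\mathrm{tol}^{-1/p})\log(1+\Lambda T)\big)$$

steps, transients included. The bound on the number of Jacobians does not depend on the tolerance.

For the third theorem we recall some terminology. A *network* is a finite directed graph whose vertices, the *complexes*, are vectors in $\mathbb Z_{\ge0}^N$. Reaction $j$ is an edge $\alpha_j\to\alpha_j'$. It has rate $r_j=k_jy^{\alpha_j}$ with $k_j>0$, and contributes the column $s_j=\alpha_j'-\alpha_j$ of $S$.

The system is *complex balanced* at $y^*>0$ if, at every complex, the rates $r_j(y^*)$ entering and leaving have the same sum. Detailed balance is a special case. The *deficiency* is the number of complexes, minus the number of connected components, minus the rank of $S$. The prototype of §1.1 has deficiency zero.

**Theorem 3.** *Fix a network.*

(a) *For each $D\ge2$ there is $\kappa_0$, depending only on the network and $D$, with the following property. If the system is complex balanced or has deficiency zero, and $D^{-1}\le y_i(t)\le D$ for all $i$ and $t\le T$, then $\kappa\le\kappa_0$.*

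(b) *There are $\eta_0>0$ and $\kappa_0$, depending only on the network, such that $\kappa\le\kappa_0$ for every $T$ if the system is complex balanced at $y^*$ and $|y_0/y^*-1|\le\eta_0$.*

In both parts the rate constants may range over any number of scales, separated or not. Part (a) does not require closeness to equilibrium. Part (b) does, but it allows the concentrations to range over arbitrary scales as well.

### 1.5. Discussion

Existing analyses begin with a structural hypothesis. B-convergence [9] uses a one-sided Lipschitz condition, which many stiff problems violate [5]. Hairer, Lubich and Roche [12] treat smooth solutions of singular perturbation problems with one small parameter. Kreiss [15] uses negative dominance and slow variation of the Jacobian.

Our starting point is Alexander's theorem [2] that, under Kreiss's conditions, the modified Newton iteration contracts near a solution assumed to be smooth. Related results on Runge–Kutta convergence, Newton stopping errors and contraction, each under its own hypotheses on the Jacobian, are in [6, 8, 14]. For parabolic problems, sectoriality is the usual hypothesis [17].

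Theorem 1 derives such properties from conditioning. Part (i) takes the place of Alexander's smoothness assumption, part (ii) of his dominance assumption, and part (iii) of his Lemma 2.4. Theorem 2 covers the whole computation, including incomplete iterations and the decision to renew the Jacobian. Analytic versions of the dominant and singularly perturbed classes are special cases (§4.1), although [12] gives sharper orders for the latter when $\varepsilon\ll h$. We know of no earlier theorem that obtains these conclusions from a condition number alone.

Several tools are borrowed.

- Scaling time by a parameter to prove analyticity is a device from parabolic theory [4]. Its first-order form is a summation theorem of metabolic control analysis [1].
- The proof of Theorem 1(ii) adapts the argument that maximal regularity implies sectoriality [7].
- The test (1.7) is a componentwise backward error in the spirit of Oettli and Prager [16].
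- In §4 we use the entropy of Horn and Jackson [13], Anderson's ordering of complexes along a sequence [3], and a variant of the bound for scaled projections [18].

Sensitivity bounds for detailed-balanced networks at equilibrium, with respect to changes in concentration, appear in [11].

## 2. The solution and its Jacobian matrix

In §§2–3, $C$ denotes constants depending only on $\rho$ and, in §3, on the formula. The symbol $O(\eta)$ denotes a vector or matrix of norm at most $C\eta$. Concentrations are measured in $\|\cdot\|_t$ and relative rates in $|\cdot|$.

Cauchy's inequalities on complex lines give $E(t)=O(1)$. They also give, for $\eta=\|x-y(t)\|_t\le\rho/2$,

$$r(x)/\bar r(t)=1+O(\eta),\qquad (\operatorname{diag}\bar r(t))^{-1}r'(x)=E(t)+O(\eta). \tag{2.1}$$

Thus $f'(x)=B(t)(E(t)+O(\eta))$. Definition 1.1 will often be used in the form

$$z'=Bw,\quad z(0)=0\quad\Longrightarrow\quad\|z(t)\|_t\le\kappa\sup_{s\le t}|w(s)-E(s)z(s)|. \tag{2.2}$$

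Put $t_*=\rho/(4\Lambda)$. On the polydisc about $y_0$ we have $\|f\|_0\le\frac32\Lambda$. Hence $y$ extends holomorphically to $|t'|\le2t_*$, where it stays in that polydisc and satisfies $\|y'\|_0\le\frac32\Lambda$. For $0\le t\le t_*$ it follows that

$$y(t)\ge y_0/2,\qquad\|B(t)w\|_t\le3\Lambda|w|,\qquad\ell(t)\le2/\Lambda. \tag{2.3}$$

For $t\ge t_*$ we have $\ell(t)\le Ct$.

*Proof of Theorem 1(i).* For complex $\zeta$ we solve $x'=(1+\zeta)f(x)$, $x(0)=y_0$, on $[0,T]$. With $x=y+z$, this is (1.2) with

$$\xi=g(\zeta,z):=(1+\zeta)\,r(y+z)/\bar r-1-Ez .$$

Let $\delta\le\rho/2$ and $|\zeta|\le\delta^2$, and consider the continuous functions $z$ with $\sup_t\|z(t)\|_t\le\delta$. By (2.1), on this ball $g$ is bounded by $C\delta^2$ and has Lipschitz constant at most $C\delta$.

Take $\delta=1/(C'\kappa)$ with $C'$ large. The map sending $z$ to the solution of (1.2) with $\xi=g(\zeta,z)$ is then a contraction of the ball into itself. Its iterates from $z=0$ are holomorphic in $\zeta$ and converge uniformly, so the fixed point is holomorphic in $\zeta$.

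For real $\zeta\le0$, uniqueness gives $x(t)=y((1+\zeta)t)$. Thus $y$ extends holomorphically to the disc $|t'-t|<\delta^2t$, and there $\|y(t')-y(t)\|_t\le\delta$. If $t\le t_*$, the same bound holds for $|t'-t|<\delta/(3\Lambda)$, by (2.3) and the bound on $y'$ preceding it.

In both cases the bound holds on a disc of radius $\ell(t)/(C\kappa^2)$. On that disc $|r(y(t'))/\bar r(t)-1|\le C\delta$. Cauchy's inequalities now give (i). □

In particular $|(\log y)'|\le C\kappa/\ell$. Suppose that $s,t\in[0,T]$ and that $\eta=\kappa|s-t|/\ell(t)$ is below a sufficiently small constant. Then (2.1) gives

$$y(s)/y(t)=1+O(\eta),\qquad\bar r(s)/\bar r(t)=1+O(\eta),\qquad E(s)=E(t)+O(\eta), \tag{2.4}$$

and the norms $\|\cdot\|_s$ and $\|\cdot\|_t$ agree within a factor $2$.

*Proof of Theorem 1(ii) and (iii).* Write $\ell=\ell(t)$. First let $\sigma=\operatorname{Re}\lambda\ge C'\kappa^2/\ell$, with $C'$ large. Suppose that $(\lambda-J)z_0=B(t)\xi$, and put $w_0=E(t)z_0+\xi$, so that $\lambda z_0=B(t)w_0$. We claim that

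$$\|z_0\|_t\le C\kappa|\xi|. \tag{2.5}$$

If $t\le t_*$, then (2.3) gives $\|z_0\|_t\le 6(\sigma\ell)^{-1}(C\|z_0\|_t+|\xi|)$, and (2.5) follows.

If $t>t_*$, choose $\tau=\ell/(C\kappa)$ so that $\tau\le t$ and (2.4) applies on $[t-\tau,t]$. On that interval put

$$z(s)=(e^{\lambda(s-t)}-e^{-\lambda\tau})z_0,\qquad w(s)=e^{\lambda(s-t)}w_0\,\bar r(t)/\bar r(s),$$

and let both functions vanish earlier. Then $z'=Bw$, and on $[t-\tau,t]$

$$w-Ez=e^{\lambda(s-t)}\Big[\xi+\Big(\frac{\bar r(t)}{\bar r(s)}-1\Big)w_0+(E(t)-E(s))z_0\Big]+e^{-\lambda\tau}E(s)z_0 .$$

We have $(t-s)e^{-\sigma(t-s)}\le1/\sigma$ and $e^{-\sigma\tau}\le1/(\sigma\tau)$. Hence (2.2) and (2.4) yield

$$(1-e^{-\sigma\tau})\|z_0\|_t\le C\kappa|\xi|+\frac{C\kappa^2}{\sigma\ell}\|z_0\|_t .$$

For large $C'$ this proves (2.5).

Taking $\xi=0$ shows that $\lambda-J$ is invertible. The second bound in (ii) follows from

$$\lambda(\lambda-J)^{-1}=I+(\lambda-J)^{-1}B(t)E(t).$$

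A Neumann series extends both bounds, with larger constants, to all $\lambda'$ with $|\lambda'-\lambda|\le|\lambda|/(C\kappa)$. For large $C_*$, every point $\lambda'$ of the sector with $\operatorname{Re}\lambda'<\omega$ is this close to $\lambda=\omega+i\operatorname{Im}\lambda'$. This proves (ii).

Part (iii) follows from (ii) with $\lambda=1/h$, together with (2.1). □

## 3. Convergence of the algorithm

The norm of a stage vector is the maximum of the norms of its $q$ parts.

**Lemma 3.1.** *There is a constant $C_1$ such that the following hold for $t\in[0,T]$, $0<h\le\ell(t)/(C_1\kappa^2)$ and $\delta=1/(C_1\kappa)$.*

(a) *The matrix $M=I-hA\otimes J(t)$ is invertible, and*

$$M^{-1}=O(\kappa),\qquad M^{-1}(hA\otimes B(t))=O(\kappa). \tag{3.1}$$

(b) *If $\|\tilde y-y(t)\|_t\le\delta$ and $|\tilde h/h-1|\le\delta$, then (3.1) also holds for $\tilde M$. The map (1.5), with step size $h$, has Lipschitz constant at most $\frac12$ on the ball $\|Y-\mathbf 1\otimes y(t)\|_t\le\delta$.*

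*Proof.* Fix a circle in the open right half-plane that encloses the spectrum of $A^{-1}$. For large $C_1$, Theorem 1(ii) applies to $\lambda=\mu/h$ for all $\mu$ on and inside the circle. Hence

$$(A^{-1}\otimes I-hI\otimes J)^{-1}=\frac1{2\pi i}\oint(\mu-A^{-1})^{-1}\otimes(\mu-hJ)^{-1}\,d\mu .$$

Since $M=(A\otimes I)(A^{-1}\otimes I-hI\otimes J)$, this gives (3.1), with constants independent of $C_1$.

By (2.1), $\tilde M=M+(hA\otimes B)\,O(\delta)$. Thus $M^{-1}\tilde M=I+O(\kappa\delta)$, and for large $C_1$ the bounds carry over to $\tilde M$. On the ball, the derivative of (1.5) is

$$\tilde M^{-1}(A\otimes I)\operatorname{diag}\big(hf'(Y_j)-\tilde hf'(\tilde y)\big)=\tilde M^{-1}(hA\otimes B)\,O(\delta)=O(\kappa\delta).$$

Its norm is at most $\frac12$ for large $C_1$. □

The stability function of the formula is $R(\mu)=e_q^T(I-\mu A)^{-1}\mathbf 1$. Put $\chi=1/(C_*\kappa)$. Fix $\sigma_0>0$ smaller than the real parts of the eigenvalues of $A^{-1}$.

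**Lemma 3.2.** *If $\mu=\sigma+se^{\pm i(\pi/2+\chi)}$ with $0\le\sigma\le\sigma_0$ and $s\ge0$, then*

$$|(I-\mu A)^{-1}|\le\frac C{1+s},\qquad|R(\mu)|\le\frac{1+C\sigma}{1+s/(C\kappa)} .$$

*Proof.* In the half-plane $\operatorname{Re}\mu\le\sigma_0$ we have $|(I-\mu A)^{-1}|\le C/(1+|\mu|)$ and $|R'(\mu)|\le C/(1+|\mu|)^2$. This gives the first bound and reduces the second to the case $\sigma=0$.

The nonconstant function $R$ maps the open left half-plane into the open unit disc. The Schwarz–Pick lemma therefore gives

$$1-|R(\mu)|\ge\frac{|\operatorname{Re}\mu|}{C(1+|\mu|)^2}=\frac{s\sin\chi}{C(1+s)^2}.$$

This proves the claim for $s$ in any fixed bounded interval. For large $s$, use $|R(\mu)|\le C/(1+s)$. □

The next lemma transfers the conditioning of the differential equation to the formula. Local estimates cannot simply be multiplied together, since the resulting constant would grow with $\Lambda T$. We use them only to bound the variation within one step, and obtain the global bound from (2.2).

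**Lemma 3.3.** *Let $\theta\le1/(C\kappa^7)$ with $C$ sufficiently large. Suppose that $z_0=0$ and that, for $0\le n\le n'<\bar n$,*

$$Z_{n,i}=z_n+h_n\sum_ja_{ij}B(t_n)\big(E(t_n)Z_{n,j}+\xi_{n,j}\big),\qquad z_{n+1}=Z_{n,q}. \tag{3.2}$$

*Then $\max_n\|Z_n\|_{t_n}\le C\kappa^3\max_{n,j}|\xi_{n,j}|$.*

*Proof.* Write

$$\mathcal Z=\max_n\|Z_n\|_{t_n},\qquad\Xi=\max_{n,j}|\xi_{n,j}|,\qquad\Omega=\max_n\|Z_n-\mathbf 1\otimes z_n\|_{t_n}.$$

*Global estimate.* Let $z(t)$ be the piecewise linear interpolant of the $z_n$. On $(t_n,t_{n+1})$ it satisfies $z'=B(t)w(t)$, where

$$w(t)=\frac{\bar r(t_n)}{\bar r(t)}\sum_jb_j\big(E(t_n)Z_{n,j}+\xi_{n,j}\big).$$

We have $\sum_j b_j=1$ and $\|Z_{n,j}-z(t)\|_{t_n}\le2\Omega$. By (2.4), therefore, $|w-Ez|\le C(\Xi+\Omega+\kappa\theta\mathcal Z)$. Now (2.2) bounds every $z_n$, and so

$$\mathcal Z\le C\kappa(\Xi+\Omega+\kappa\theta\mathcal Z). \tag{3.3}$$

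*Local estimate.* Let $W\ge2$ be an integer such that $W\kappa^2\theta$ is below a sufficiently small constant. Fix $n$, put $k_0=\max(0,n-W)$, and abbreviate $h=h_n$, $J=J(t_n)$, $B=B(t_n)$.

For $k_0\le k\le n$ we have $h/3\le h_k\le h$. By (2.4), equation (3.2) can be written

$$Z_k=\mathbf 1\otimes z_k+h_k(A\otimes J)Z_k+h_k(A\otimes B)\eta_k,\qquad|\eta_k|\le C(\Xi+\kappa W\theta\mathcal Z).$$

Introduce the rational functions

$$U(\lambda)=h\lambda(I-h\lambda A)^{-1}A\mathbf 1,\qquad Q_k(\lambda)=h_ke_q^T(I-h_k\lambda A)^{-1}A,\qquad P_k(\lambda)=\prod_{l=k}^{n-1}R(h_l\lambda).$$

Solving the recurrence gives

$$Z_n-\mathbf 1\otimes z_n=(UP_{k_0})(J)\,z_{k_0}+\sum_{k=k_0}^{n-1}(UP_{k+1}Q_k)(J)(I\otimes B)\eta_k+(I-hA\otimes J)^{-1}(hA\otimes B)\eta_n. \tag{3.4}$$

By (3.1), the coefficient of $\eta_n$ is $O(\kappa)$. The coefficient of $\eta_{n-1}$ is a product of two factors of size $O(\kappa)$.

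We represent the remaining matrices by Cauchy integrals along the boundary of the sector in Theorem 1(ii), that is, along $\lambda=\omega+se^{\pm i(\pi/2+\chi)}$, $s\ge0$. This is legitimate because the functions vanish at infinity, their poles lie to the right of the contour, and the spectrum of $J$ lies to its left. Since $Wh\omega=C_*W\kappa^2\theta$ is small, Lemma 3.2 gives

$$|U|\le\frac{Ch|\lambda|}{1+hs},\qquad|Q_k|\le\frac{Ch}{1+hs},\qquad|P_k|\le C\Big(1+\frac{hs}{C\kappa}\Big)^{-(n-k)}$$

on the contour.

The first term of (3.4) vanishes if $k_0=0$. Otherwise its coefficient has norm at most

$$C\kappa\int_0^\infty h\Big(1+\frac{hs}{C\kappa}\Big)^{-W}ds\le\frac{C\kappa^2}W .$$

For the terms with $k\le n-2$, summation of a geometric series gives

$$h|\lambda|\sum_{k=k_0}^{n-2}|P_{k+1}|\le C(h\omega+hs)\min\Big\{W,\frac\kappa{hs}\Big\}\le C\kappa .$$

Together with $(\lambda-J)^{-1}B=O(\kappa)$, this bounds the sum of the norms of their coefficients by

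$$C\kappa^2\int_0^\infty\frac{h\,ds}{(1+hs)^2}=C\kappa^2 .$$

As $n$ was arbitrary, we have proved

$$\Omega\le C\kappa^2\big(\Xi+(W^{-1}+\kappa W\theta)\mathcal Z\big). \tag{3.5}$$

*Conclusion.* Inserting (3.5) into (3.3) gives

$$\mathcal Z\le C'\kappa^3\,\Xi+C'\kappa^3(W^{-1}+\kappa W\theta)\mathcal Z,$$

with $C'\ge1$ independent of $W$. Take $W=\lceil4C'\kappa^3\rceil$. If $\kappa^7\theta$ is small enough, this choice is admissible and the coefficient of $\mathcal Z$ on the right is at most $\frac12$. □

Next we express the truncation error as a relative perturbation of the rates. Put

$$\beta=\kappa^{2p-1}\theta^p .$$

If $\kappa^2\theta\le1$, then $\theta^p\le\beta\le\kappa\theta$.

**Lemma 3.4.** *Let $\theta$ be as in Lemma 3.3. For each $n$ there are vectors $\hat Y_{n,i}=y(t_n)+O(\kappa\theta)$ and $\hat\xi_{n,j}=O(\beta)$ such that $\hat Y_{n,q}=y(t_{n+1})$ and*

$$\hat Y_{n,i}=y(t_n)+h_n\sum_ja_{ij}\big(f(\hat Y_{n,j})+B(t_n)\hat\xi_{n,j}\big).$$

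*Proof.* Let $x_i=y(t_n+c_ih_n)$ and $d_i=x_i-y(t_n)-h_n\sum_ja_{ij}f(x_j)$. Taylor's theorem for $y$, the second condition in (1.4), and Theorem 1(i) give $d_i=O(\beta)$.

For the last stage we apply the first condition in (1.4) to $\bar r$:

$$d_q=S\Big(\int_{t_n}^{t_{n+1}}\bar r\,dt-h_n\sum_jb_j\,\bar r(t_n+c_jh_n)\Big)=h_nB(t_n)\xi',\qquad\xi'=O(\beta).$$

Set $\hat Y_{n,i}=x_i-d_i$ for $i<q$, and $\hat Y_{n,q}=x_q$. Then, for every $i$,

$$\hat Y_{n,i}=y(t_n)+h_n\sum_ja_{ij}\big(f(x_j)+(A^{-1})_{jq}B(t_n)\xi'\big).$$

By (2.1), $f(x_j)-f(\hat Y_{n,j})=B(t_n)\,O(\beta)$, which gives the required equation. The bound on $\hat Y_{n,i}-y(t_n)$ follows from (2.4). □

*Proof of Theorem 2.* We prove by induction on $n$ that $y_n$ is computed and that

$$\|y_n-y(t_n)\|_{t_n}\le C_2\kappa^3\beta. \tag{3.6}$$

The constant $C_2$ is fixed below. After that, $\kappa^{10}\theta$ is taken small enough for all the requirements that follow. In particular, the right side of (3.6) will be at most $C_2\kappa^4\theta\le\sqrt\theta$. Assume (3.6) up to index $n$.

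*An accepted step is accurate, whatever matrix was used.* Suppose that step $n$ is accepted, and let $Y_k$, $k\le n$, be the accepted stage vectors. By the box condition, $Y_{k,i}$ lies within $3\sqrt\theta$ of $y(t_k)$ in $\|\cdot\|_{t_k}$. The same is true of $\hat Y_{k,i}$. By (1.6) and (1.7),

$$Y_{k,i}=y_k+h_k\sum_ja_{ij}\big(f(Y_{k,j})+B(t_k)\,O(\theta^p)\big).$$

Subtract the equation of Lemma 3.4 and use (2.1). The differences $Z_k=Y_k-\hat Y_k$ and $z_k=y_k-y(t_k)$ satisfy (3.2) with

$$|\xi_{k,j}|\le C\beta+C\sqrt\theta\,\|Z_k\|_{t_k}.$$

Since $\kappa^3\sqrt\theta$ is small, Lemma 3.3 gives $\max_{k\le n}\|Z_k\|_{t_k}\le C\kappa^3\beta$, with $C$ independent of $C_2$. Taking $C_2=2C$ gives (3.6) at index $n+1$.

*A recent matrix succeeds.* Suppose that $\tilde M$ was formed at a step $k\le n$ with

$$\ell(t_n)/\ell(t_k)\le1+1/(C_3\kappa^2). \tag{3.7}$$

By (2.4) and (3.6),

$$\|y_k-y(t_n)\|_{t_n}\le2\sqrt\theta+C/(C_3\kappa),\qquad|h_k/h_n-1|\le1/(C_3\kappa^2).$$

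For a suitable constant $C_3$, Lemma 3.1(b) therefore applies at $t_n$.

At the center $Y^c=\mathbf 1\otimes y(t_n)$ the residual is

$$G(Y^c)=\mathbf 1\otimes(y_n-y(t_n))+h_n\,c\otimes y'(t_n)=O(\kappa^4\theta).$$

Hence (1.5) moves $Y^c$ by $O(\kappa^5\theta)$. For a suitable $d=C\kappa^5\theta$, the ball of radius $d$ about $Y^c$ contains $\mathbf 1\otimes y_n$ and is mapped into itself, provided $d\le\delta$.

Smallness of $\kappa^{10}\theta$ ensures both $d\le\delta$ and $4d\le\sqrt\theta$. Thus no iterate $Y^\nu$ leaves the box, and $\|Y^\nu-Y^{\nu-1}\|_{t_n}\le4d\,2^{-\nu}$. By (2.1), the left side of (1.7) at iteration $\nu$ is at most $Cd\,2^{-\nu}\le2^{-\nu}$. The test is therefore met within $\lceil p\log_2(1/\theta)\rceil$ iterations.

A second attempt has $k=n$, so it always succeeds. This completes the induction, and (3.6) gives (1.8).

Finally, a matrix can be replaced only after (3.7) has ceased to hold. Since $\ell(T)/\ell(0)=1+\Lambda T\ge2$, at most $C\kappa^2\log(1+\Lambda T)$ matrices are formed. □

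## 4. Bounds for the condition number

### 4.1. Dominant and singularly perturbed systems

Let $x'=g(x)$ be a real system with a solution satisfying $|x(t)|\le1$. Suppose that $g$ is holomorphic, with $|g_i|\le M_i$ and $M_i>0$, on a neighborhood of the closed complex unit balls about the points $x(t)$. Put

$$y=x+2\cdot\mathbf 1,\qquad r_i=5M_i+g_i,\qquad r_{N+i}=5M_i,\qquad S=[\,I,\,-I\,].$$

Assumption 1.1 holds with $\rho=\frac13$. Moreover $|(B\xi)_i|\le11M_i|\xi|$ and $\|z\|_t\le|z|$.

Suppose that, along the solution,

$$J_{ii}+\sum_{j\ne i}|J_{ij}|\le a-\delta M_i\quad\text{for all } i,\qquad a\ge0,\quad0<\delta\le1. \tag{4.1}$$

Consider a component of largest modulus in (1.2). Whenever $|z|\ge11\delta^{-1}\sup|\xi|$, the growth rate of $|z|$ is at most $a|z|$. Hence $\kappa\le11\delta^{-1}e^{aT}$.

Condition (4.1) follows from essential negative dominance as defined in [2], together with $M_i\le K(1+|J_{ii}|)$. The latter is an analytic form of slow variation.

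Now consider $x_1'=g_1(x)$, $\varepsilon x_2'=g_2(x)$, with $g_1,g_2$ holomorphic and bounded as above, uniformly in $\varepsilon$. Suppose that $\partial g_2/\partial x_2$ has logarithmic norm at most $-1$ along the solution, in some fixed norm. The second block of (1.2) gives $|z_2(t)|\le K\sup_{s\le t}(|z_1|+|\xi|)$. Gronwall's inequality in the first block then bounds $\kappa$ independently of $\varepsilon$, for fixed $T$.

### 4.2. Networks with concentrations in a fixed range

From here on, constants may depend on the network. The index $\gamma$ ranges over its simple directed cycles. Put

$$F_\gamma=\operatorname{span}\{s_j:j\in\gamma\},\qquad|w|_\gamma^2=\sum_{j\in\gamma}|s_j\cdot w|^2 .$$

We have $\sum_{j\in\gamma}s_j=0$, and differences of complexes on $\gamma$ lie in $F_\gamma$. A nonnegative balanced flow is a sum of cycle flows. Complex balance at $y^*$ therefore gives

$$r_j(y^*)=\sum_{\gamma\ni j}\varphi_\gamma,\qquad\varphi_\gamma\ge0. \tag{4.2}$$

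The following lemma will be applied first to the solution and then to the adjoint equation.

**Lemma 4.1.** *Let $H(t,z)$ and its $z$-gradient $\nabla H$ be continuously differentiable, with $K^{-1}I\le\nabla^2H\le KI$ and $|\partial_t\nabla H|\le\mu(t)|\nabla H|$ for all $z\in\mathbb R^N$. Let $z(t)$ satisfy*

$$z'=\sum_\gamma\psi_\gamma f_\gamma(t)+g(t)$$

*with constants $\psi_\gamma\ge0$. Suppose that $w=\nabla H(t,z(t))$ satisfies*

$$|w|\le K,\qquad f_\gamma\in F_\gamma,\qquad|f_\gamma|\le K|w|_\gamma,\qquad w\cdot f_\gamma\le-K^{-1}|w|_\gamma^2 .$$

*Then*

$$\int\sum_\gamma\psi_\gamma|w|_\gamma\,dt\le C\Big(1+\int(|g|+\mu)\,dt\Big),$$

*where $C$ depends only on $K$ and the network.*

*Proof.* Number the cycles so that $\psi_1\ge\psi_2\ge\cdots$. Fix $k$ and put $F=F_1+\dots+F_k$. Let $\hat z$ minimize $H(t,\cdot)$ on $z+F$, and set

$$\hat w=\nabla H(t,\hat z),\qquad V_k=H(t,z)-H(t,\hat z).$$

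Then $\hat w\perp F$. By the Hessian bounds, $V_k$ is comparable to $|z-\hat z|^2$ and to the squared length of the projection of $w$ on $F$. It is therefore comparable to $\sum_{l\le k}|w|_l^2$. The constants are uniform because there are only finitely many orderings of the cycles.

Differentiation of the minimum gives

$$V_k'=(w-\hat w)\cdot z'+\partial_tH(t,z)-\partial_tH(t,\hat z).$$

For $l\le k$ we have $(w-\hat w)\cdot f_l=w\cdot f_l$ and $\psi_l\ge\psi_k$. For the other terms we use $|w-\hat w|+|z-\hat z|\le C\sqrt{V_k}$, and the boundedness of $\nabla H$ on the segment from $z$ to $\hat z$. The result is

$$V_k'\le-C^{-1}\psi_kV_k+C\sqrt{V_k}\,\Big(\sum_{l>k}\psi_l\sqrt{V_l}+|g|+\mu\Big).$$

Divide by $\sqrt{V_k+\epsilon}$, integrate, and let $\epsilon\to0$. Since $V_k\le C$, we obtain

$$\int\psi_k\sqrt{V_k}\le C\Big(1+\sum_{l>k}\int\psi_l\sqrt{V_l}+\int(|g|+\mu)\Big).$$

Downward induction on $k$ completes the proof. □

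*Proof of Theorem 3(a).* Consider first complex-balanced systems. If the assertion fails, there is a sequence of them, with solutions in $[D^{-1},D]^N$, for which $\kappa\to\infty$. The rate constants, $T$, $y_0$ and $y^*$ may all vary along the sequence. The constants below are independent of its index.

*Step 1: separation of the cycles.* Pass to a subsequence along which, for each pair of complexes, $(\alpha-\alpha')\cdot\log y^*$ is bounded or tends to $\pm\infty$. Let $F$ be the span of the differences of the first kind. Write

$$\log y^*=\hat x-\tilde x,\qquad\hat x\in F,\quad\tilde x\perp F.$$

Then $\hat x$ is bounded, and so is $x(t)=\log y(t)-\hat x$.

Call $\alpha\cdot\tilde x$ the *height* of $\alpha$. Each difference of heights vanishes identically or tends to $\pm\infty$. After discarding finitely many terms, we may assume that the ordering of the heights is fixed. Let $v$ be the vector $\tilde x$ of one fixed member of the sequence.

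Let $\psi_\gamma$ be $\varphi_\gamma$ times the exponential of the greatest height on $\gamma$. By (4.2),

$$\bar r_j(t)=\sum_{\gamma\ni j}\psi_\gamma\,\pi_{\gamma j}\,e^{\alpha_j\cdot x(t)},$$

where $\pi_{\gamma j}=1$ if $\alpha_j$ has the greatest height on $\gamma$, and $\pi_{\gamma j}\to0$ otherwise.

Call $\gamma$ *level* if all its complexes have the same height. On a level cycle every $s_j\cdot v$ is zero. On any other cycle, the reactions starting at the greatest height have $s_j\cdot v\le0$, with strict inequality for at least one. Far enough along the sequence, therefore,

$$(v\cdot y)'\le-C^{-1}\sum_{\gamma\text{ not level}}\psi_\gamma .$$

Since $v\cdot y$ is bounded, $T\psi_\gamma\le C$ for every cycle that is not level. Consequently

$$\bar r_j=\sum_{\text{level }\gamma\ni j}\psi_\gamma e^{\alpha_j\cdot x}+\tilde r_j,\qquad\int_0^T|\tilde r|\,dt\le C. \tag{4.3}$$

In the remaining steps, sums over $\gamma$ include level cycles only.

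*Step 2: the length of the solution.* We have $y'=\sum\psi_\gamma f_\gamma+S\tilde r$, where $f_\gamma=\sum_{j\in\gamma}e^{\alpha_j\cdot x}s_j$. Because $\sum_{j\in\gamma}s_j=0$ and $x$ is bounded, $|f_\gamma|\le C|x|_\gamma$. Telescoping around the cycle gives

$$x\cdot f_\gamma=-\sum_{j\in\gamma}e^{\alpha_j\cdot x}\big(e^{s_j\cdot x}-1-s_j\cdot x\big)\le-C^{-1}|x|_\gamma^2 .$$

Take $H(y)=\sum_i H_i(y_i)$, where $H_i'=\log y_i-\hat x_i$ on $[D^{-1},D]$ and $H_i'$ is continued along its tangent lines outside that interval. Lemma 4.1 applies with $w=x$ and $\mu=0$. It shows that

$$a(t):=\sum_\gamma\psi_\gamma|x|_\gamma+|\tilde r|\qquad\text{satisfies}\qquad\int_0^Ta\,dt\le C. \tag{4.4}$$

Note also that $|y'|\le Ca$.

*Step 3: the adjoint equation.* Fix $t$ and $i$, and let $w(\sigma)=\Phi(t,t-\sigma)^Te_i/y_i(t)$ for $0\le\sigma\le t$. All coefficients below are evaluated at time $t-\sigma$. The vector $z=yw$ satisfies

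$$\frac{dz}{d\sigma}=\sum_j\bar r_j\,(s_j\cdot w)\,\alpha_j-y'w .$$

Choose a complex $\alpha_\gamma$ on each cycle. By (4.3), the right side equals $\sum\psi_\gamma f_\gamma+g$, where now

$$f_\gamma=e^{\alpha_\gamma\cdot x}\sum_{j\in\gamma}(s_j\cdot w)(\alpha_j-\alpha_\gamma),\qquad|g|\le Ca|w| .$$

We have $f_\gamma\in F_\gamma$, $|f_\gamma|\le C|w|_\gamma$, and $w\cdot f_\gamma=-\frac12e^{\alpha_\gamma\cdot x}|w|_\gamma^2$.

Take $H=\frac12\sum_l z_l^2/y_l$, so that $\nabla H=w$ and we may use $\mu=Ca$. Along the adjoint solution, $dH/d\sigma\le CaH$. By (4.4) and Gronwall's inequality, $|w|\le C$. Lemma 4.1 and (4.3) now give

$$\int_0^t\sum_j\bar r_j\,|s_j\cdot w|\,d\sigma\le C\int_0^t\Big(\sum_\gamma\psi_\gamma|w|_\gamma+|\tilde r|\Big)d\sigma\le C .$$

The left side is the quantity whose supremum appears in (1.3). Thus $\kappa$ is bounded along the subsequence, a contradiction.

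*Step 4: deficiency zero.* Add all missing reverse reactions, with rate constant $\epsilon>0$. This does not change the deficiency. A reversible network of deficiency zero is complex balanced for every choice of positive rate constants [10].

For fixed original data and $T$, the solution and the expression (1.3) converge to those of the original system as $\epsilon\to0$. Apply the result just proved to the enlarged network, with $2D$ in place of $D$, and pass to the limit. □

### 4.3. Networks with concentrations on arbitrary scales

We use a standard consequence of the theory of Hankel singular values [19, Chapter 4]. Let $\hat g$ be a strictly proper rational function of degree at most $N$ that is bounded in the open right half-plane. Then its inverse Laplace transform satisfies

$$\int_0^\infty|g(t)|\,dt\le2N\sup_{\operatorname{Re}\lambda>0}|\hat g(\lambda)|. \tag{4.5}$$

*Proof of Theorem 3(b).* A subscript $*$ denotes evaluation at $y^*$. Let $\operatorname{Re}\lambda>0$ and $(\lambda-J_*)z=B_*\xi$, and put $u=z/y^*$. By (4.2), for every $v\in\mathbb C^N$,

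$$\lambda\sum_iy_i^*u_i\bar v_i+\sum_\gamma\varphi_\gamma a_\gamma(u,v)=\sum_\gamma\varphi_\gamma\sum_{j\in\gamma}\xi_j\,(s_j\cdot\bar v), \tag{4.6}$$

where $a_\gamma(u,v)=-\sum_{j\in\gamma}(\alpha_j\cdot u)(s_j\cdot\bar v)$. Summation around the cycle gives

$$\operatorname{Re}a_\gamma(v,v)=\tfrac12|v|_\gamma^2,\qquad|a_\gamma(u,v)|\le C|u|_\gamma|v|_\gamma .$$

We list species and cycles together. Species $i$ has weight $|\lambda|y_i^*$, form $(\lambda/|\lambda|)u_i\bar v_i$, seminorm $|v_i|$ and subspace $\operatorname{span}\{e_i\}$. Cycle $\gamma$ has weight $\varphi_\gamma$, form $a_\gamma$, seminorm $|v|_\gamma$ and subspace $F_\gamma$. Omit zero weights and order the rest as $W_1\ge W_2\ge\cdots$.

Multiply (4.6) by $e^{-i\vartheta}$ if $\operatorname{Im}\lambda\ge0$ and by $e^{i\vartheta}$ otherwise, where $\vartheta>0$ is a small constant. Each form then has real part at least $C^{-1}|v|_l^2$ at $(v,v)$.

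We show by induction on $k$ that $|u|_k\le C|\xi|$. Let $\hat u$ be the orthogonal projection of $u$ on the complex span of the first $k-1$ subspaces. By the induction hypothesis, $|\hat u|\le C|\xi|$.

Test (4.6) with $v=u-\hat u$. The terms with $l<k$ vanish, and we obtain

$$\sum_{l\ge k}W_l|v|_l^2\le C|\xi|\sum_{l\ge k}W_l|v|_l .$$

By the Cauchy–Schwarz inequality, the left side is at most $C|\xi|^2\sum_{l\ge k}W_l\le CW_k|\xi|^2$. Hence $|v|_k\le C|\xi|$, which completes the induction.

Every species occurs in the list, so $\|z\|_*\le C|\xi|$. Thus $\lambda-J_*$ is invertible, and the entries of $(\operatorname{diag}y^*)^{-1}(\lambda-J_*)^{-1}B_*$ are bounded by $C$ in the right half-plane. Applying (4.5) to each entry gives

$$\int_0^\infty\|e^{tJ_*}B_*\|\,dt\le C, \tag{4.7}$$

with the operator norm taken from $|\cdot|$ to $\|\cdot\|_*$. It follows that $e^{tJ_*}=I+\int_0^te^{sJ_*}B_*E_*\,ds$ is uniformly bounded in $\|\cdot\|_*$.

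The deviation $d=y-y^*$ satisfies $d'=J_*d+B_*\,O(\|d\|_*^2)$ as long as it is small. Therefore

$$\|d(t)\|_*\le C\eta_0+C\sup_{s\le t}\|d(s)\|_*^2 .$$

For small $\eta_0$, continuity gives $\|d(t)\|_*\le2C\eta_0$ for all $t$. Equation (1.2) then reads

$$z'=J_*z+B_*\,O(|\xi|+\eta_0\|z\|_*).$$

After decreasing $\eta_0$ if necessary, (4.7) gives $\kappa\le C$. □

## 5. Algorithmic consequences and the Knee Problem

**Stability is equivalent to conditioning.** Let $K(\theta)$ be the best constant in the estimate $\max_n\|Z_n\|_{t_n}\le K(\theta)\max|\xi_{n,j}|$ for (3.2). For a fixed problem and continuous $\xi$, the scheme (3.2) with $\xi_{n,j}=\xi(t_n)$ converges to (1.2) as $\theta\to0$. Hence $\kappa\le\max\{1,\liminf_{\theta\to0}K(\theta)\}$.

Now consider a family of problems satisfying Assumption 1.1 with a common $\rho$. By this inequality and Lemma 3.3, the family has uniformly bounded $K(\theta)$ on a common range $0<\theta\le\theta_0$ if and only if its condition numbers are uniformly bounded. For stability with respect to the rates, our hypothesis is thus necessary as well as sufficient.

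**The stopping test.** Alexander [2, §5] shows that an outdated matrix can make successive iterates close while the iteration diverges, and he argues for testing the residual. By (1.6), the residual is

$$G(Y^+)=h_n(A\otimes S)\big(r(Y_j^+)-v_j\big)_{j=1}^q .$$

Relative to the concentrations, it contains the mismatch in (1.7) multiplied by factors such as $h_nr_j/y_i$. These factors grow with the stiffness, and the test (1.7) omits them.

Under the hypotheses of Theorem 2, the test (1.7) and the box condition together have both of the desired properties. An accepted step is accurate however old the matrix is. With a recent matrix, acceptance comes after a number of iterations independent of the stiffness.

**The Knee Problem.** The example in [2, §5] can be written as the mass-action system

$$x'=1,\qquad\varepsilon y'=2y-xy-y^2,\qquad x(0)=y(0)=1,\qquad T=2.$$

For $t\ge1$ we have $\varepsilon y'\le-y^2$, so $y\le2\varepsilon$ on $[\frac32,2]$. Perturb the rate $xy/\varepsilon$ by $\xi=-1$ on that interval. The relative response $u$ of $y$ satisfies

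$$u'=(x-yu)/\varepsilon\ge\varepsilon^{-1}-2u,\qquad u(\tfrac32)=0.$$

Hence $\kappa\ge u(2)\ge1/(4\varepsilon)$. The example is ill conditioned in the sense of Definition 1.1.

It also marks a limit of our results. They give no stiffness-independent bound when abrupt transitions or rapid extinction make $\kappa$ grow with the stiffness, even if the solution can be computed to good absolute accuracy. Outside the classes of §4, $\kappa$ must be estimated for the problem at hand, for example from (1.3). We have assumed exact arithmetic and a prescribed grid, and we do not claim that the powers of $\kappa$ are sharp.
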